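# Optimal rotations of spherical designs and the angular resolution of multi-shell Diffusion Tensor Imaging experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-shell diffusion experiments should have both rotationally invariant precision and well spread gradient directions. Gasbarra, Pajevic and Basser obtain isotropic Fisher information at spherical tensors by placing a spherical design on each shell, and then rotate the shells to maximize the smallest angle between them. We determine how much this optimization can achieve when the number $n$ of shells is large. Suppose that each shell in $\mathbb R^3$ has at most $s\le n^{1/36}$ axes, at mutual angles of at least $n^{-1/36}$. Then suitable rotations always reach a fraction $1-n^{-c/s}$ of the hexagonal packing density. Conversely, for $s$ above an absolute constant, we construct $n$ well separated designs of strength of order $\sqrt s$, possibly different from each other, for which no rotations exceed the fraction $1-n^{-C/s}$. In this range, the packing bound is therefore asymptotically attainable for all designs if and only if $s=o(\log n)$. The positive result has an analogue in every dimension $m\ge3$.

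## 1. INTRODUCTION

Diffusion tensor imaging (DTI) estimates a symmetric matrix in each voxel from signals measured along a table of magnetic field gradients. The gradients usually lie on concentric shells, one for each $b$-value. Their directions determine both the covariance of the estimator and the angular resolution of the experiment. We ask whether making the covariance isotropic forces a loss of resolution.

### 1.1. MULTI-SHELL GRADIENT DESIGNS

Gasbarra, Pajevic and Basser [12, Section 6.2] show that the Fisher information at a spherical tensor is isotropic when each shell is a spherical design of strength at least 4. Their sphericity tests are calibrated on this property. Since a rotated design is again a design, they propose to choose rotations attaining

$$
\Delta=\max_{O_1,\dots,O_n}\ \min_{k<l}\ \operatorname{dist}(O_k\Upsilon_k,O_l\Upsilon_l), \tag{1.1}
$$

where $\Upsilon_1,\dots,\Upsilon_n$ are the given shells. They suggest a greedy algorithm, but do not estimate $\Delta$. We take the distance between two shells to be the smallest angle between their points. This is the meaning given in their figure caption, although their text prints a supremum.

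If all points could move separately, (1.1) would be essentially the Tammes problem, whose asymptotic solution in $\mathbb R^3$ is hexagonal [10]. The numerical multi-shell schemes of [8, 9] do move points separately, and so do not enforce the design property. Bondarenko, Radchenko and Viazovska [6] construct single designs whose separation is optimal up to a constant factor. In (1.1), however, the designs are prescribed, and each has only three degrees of freedom. We know of no earlier bound for (1.1) beyond an elementary union bound, which loses a factor $s$ in density for shells with $s$ axes.

Section 2 records the packing bound and a stability version of it. In Section 3 we show that rotations asymptotically attain this bound for small shells. Section 4 shows that the dependence on the shell size is sharp, and Section 5 applies the results to DTI. The longer proofs are in the Appendix.

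### 1.2. PACKING EFFICIENCY

Opposite gradients give the same signal, so we work with axes. Let $m\ge3$ and $d=m-1$. Let $\mathcal P$ be the space of axes in $\mathbb R^m$, with $\operatorname{dist}(u,v)=\arccos|u\cdot v|$, volume $|\mathcal P|$, uniform probability $\sigma$ and open balls $B(x,r)$. We write $\sigma(B_r)$ for the measure of a ball of radius $r$, and $H$ for the Haar probability on $SO(m)$.

A *shell* is a finite nonempty subset of $\mathcal P$. It is *$\theta$-separated* if distinct axes are at distance at least $\theta$. It is a *design of strength $t$* if the average over its unit vectors $\pm u$ of every polynomial of degree at most $t$ equals the spherical average.

Let $\nu_d$ be the supremum of the number of points per unit volume of a 1-separated subset of $\mathbb R^d$. Periodic sets approach this supremum, and $\nu_2=2/\sqrt3$. For shells with $N$ axes in total, the *efficiency* is

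$$
\operatorname{eff}=\frac{N\Delta^d}{\nu_d|\mathcal P|},\qquad\text{so that}\qquad \operatorname{eff}=\frac{\sqrt3}{4\pi}N\Delta^2\quad\text{when }m=3 .
$$

The positive constants $c,C$ depend only on $m$ and may change from line to line.

## 2. LOCAL DENSITY BOUNDS

We use the following theorem of Blind [5]: a packing of the plane by discs of two sizes, with ratio of radii in $[3/4,1]$, has density at most $\pi/\sqrt{12}$.

**Lemma 2.1.** *Let $X\subset\mathcal P$ be a $\delta$-separated set of $N$ axes, with $\delta$ sufficiently small, and put $e=N\delta^d/(\nu_d|\mathcal P|)$. Then $e\le1+C\delta^{2/3}$.*

*If $m=3$, $0<\eta\le1/4$, and a fraction $f$ of the axes has no other axis at distance less than $(1+\eta)\delta$, then*

$$
e\,(1+2\eta f)\le1+C\delta^{2/3}. \tag{2.1}
$$

*Proof.* Give each $x\in X$ the radius $r_x=\delta/2$. For the second statement, increase the radius to $(1+\eta)\delta/2$ at the $fN$ isolated axes. In both cases $\operatorname{dist}(x,y)\ge r_x+r_y$ for $x\ne y$.

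Put $a=\delta^{1/3}$. Let $Q$ be the part of the upper hemisphere which projects orthogonally onto $[-a/2,a/2]^d$, viewed as a subset of $\mathcal P$. Then $\sigma(Q)\ge a^d/|\mathcal P|$, and the projection multiplies distances in $Q$ by at least $1-Ca^2$.

For any rotation $O$, the balls of radii $(1-Ca^2)r_x$ around the projected points of $OX\cap Q$ are therefore disjoint. They lie in a cube of side $a+2\delta$, which we repeat periodically. The definition of $\nu_d$, or Blind's theorem in the second case, gives

$$
(1-Ca^2)^d\sum_{x:\,Ox\in Q}(2r_x)^d\le\nu_d(a+2\delta)^d .
$$

Averaging over $O$ yields $\sum_x(2r_x)^d\le\nu_d|\mathcal P|(1+C\delta^{2/3})$, which implies both statements. ∎

## 3. ROTATIONS ATTAINING THE PACKING BOUND

### 3.1. Shells in arbitrary dimension

**Theorem 3.1.** *Let $m\ge3$, $n\ge n_0(m)$ and $T=n^{1/(18d)}$. Let $\Upsilon_1,\dots,\Upsilon_n$ be $1/T$-separated shells, each with at most $s\le T$ axes. Then*

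$$
1-n^{-c/s}\ \le\ \operatorname{eff}\ \le\ 1+CN^{-2/(3d)} .
$$

*In particular, $\operatorname{eff}\to1$ as $n\to\infty$ if $s=o(\log n)$.*

**Remark 3.2.** The shells need not be designs, and the value of $\nu_d$ need not be known. For comparison, a random rotation of one shell produces at most $sN\sigma(B_\delta)$ conflicts at distance $\delta$ on average. This is the union bound mentioned above, and it gives only $\operatorname{eff}\ge c/s$.

The theorem fails for $m=2$. On the circle of axes, every multiple of $\pi/7$ is a difference of two points of $\{0,\pi/7,3\pi/7\}$. For $n$ copies of this shell, the rotation angles must be $\Delta$-separated modulo $\pi/7$. Hence $\operatorname{eff}=3n\Delta/\pi\le3/7$.

### 3.2. Random templates

Put $R=T^{-9}=n^{-1/(2d)}$. We will place the shells inside a random set $F\subset\mathcal P$. Call $F$ a *$(p_0,v,\delta)$-template* if it has the following properties.

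1. $\mathbb P(x\in F)=p_0$ for every $x$.
2. There are a fixed $R$-separated set $\{z_i\}$ and independent random elements $\xi_i$ such that $\mathbf 1_F(x)$ is a measurable function of $x$ and of those $\xi_i$ with $z_i\in B(x,3R)$.
3. Almost surely, $\sigma(F\cap B(x,\delta))\le v$ for all $x\in F$.

Each placed axis uses up at most $v$ of the measure of the template. The next result says that shells can be placed until only a measure $T^{-1/s}$ remains.

**Proposition 3.3.** *In the setting of Theorem 3.1, suppose that a $(p_0,v,\delta)$-template exists with $\delta\le R$ and*

$$
p_0-(1+3/T)Nv\ \ge\ T^{-1/s}. \tag{3.1}
$$

*Then $\Delta\ge\delta$.*

The proof is in Appendix A.1.

*Proof of Theorem 3.1.* Taking one axis from each shell shows that $\Delta\le Cn^{-1/d}<1/T$. The optimally rotated union is thus $\Delta$-separated, so $\Delta\le CN^{-1/d}$, and Lemma 2.1 gives the upper bound.

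For the lower bound, put $\varepsilon=T^{-1/((d+2)s)}$. Then $\varepsilon\ge T^{-1/4}\ge4/T$. Let $\varepsilon_0>0$ be a small constant depending on $d$.

*Case 1: $\varepsilon\le\varepsilon_0$.* Choose a periodic 1-separated set $\Lambda\subset\mathbb R^d$ with $\nu\ge(1-\varepsilon)\nu_d$ points per unit volume. Define $\ell$ and $\delta$ by

$$
N\ell^d=(1-2\varepsilon)\nu|\mathcal P|,\qquad \delta=(1-2\varepsilon)\ell .
$$

Then $\delta\le CR^2\le R$. For each $z\in\mathcal P$, let $\varphi_z:B(z,R)\to\mathbb R^d$ be orthogonal projection onto the tangent space, in a measurably chosen orthonormal frame. This map is injective and 1-Lipschitz, and its Jacobian is at least $\cos R$.

Take a Poisson process of *leaves* $(z,\tau,w)$. The centre and time $(z,\tau)\in\mathcal P\times[0,\infty)$ have intensity $\sigma\times d\tau$, and the shift $w$ is uniform on a period cell of $\Lambda$. The leaf *of $x$* is the earliest leaf with centre in $B(x,R+\delta)$. Declare $x\in F$ if its leaf satisfies

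$$
x\in B(z,R)\quad\text{and}\quad \varphi_z(x)\in\ell\,(\Lambda+w+\varepsilon\mathbb B),
$$

where $\mathbb B$ is the open unit ball of $\mathbb R^d$, with volume $\beta_d$.

The centre of the leaf of $x$ is uniform in $B(x,R+\delta)$, and its shift is independent of the centre. So property 1 holds with

$$
p_0=\rho\,\nu\beta_d\varepsilon^d,\qquad \rho=\sigma(B_R)/\sigma(B_{R+\delta})\ge1-CR .
$$

For property 2, take a maximal $R$-separated set $\{z_i\}$, and let $\xi_i$ consist of the leaves centred in the Voronoi cell of $z_i$.

For property 3, let $x,y\in F$ be at distance less than $\delta$. The leaf of each is centred within $R+\delta$ of the other, so the two leaves coincide. Distinct balls of $\ell(\Lambda+w+\varepsilon\mathbb B)$ are at least $\delta$ apart, so $\varphi_z(x)$ and $\varphi_z(y)$ lie in the same ball. Hence we may take

$$
v=\frac{\beta_d(\varepsilon\ell)^d}{|\mathcal P|\cos R}.
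$$

It follows that

$$
\frac{(1+3/T)Nv}{p_0}=\frac{(1+3/T)(1-2\varepsilon)}{\rho\cos R}\le(1+4/T)(1-2\varepsilon)\le1-\varepsilon .
$$

The left side of (3.1) is therefore at least $\varepsilon p_0\ge c\varepsilon^{d+1}\ge\varepsilon^{d+2}=T^{-1/s}$. Proposition 3.3 gives

$$
\operatorname{eff}\ge(1-\varepsilon)(1-2\varepsilon)^{d+1}\ge1-(2d+3)\varepsilon\ge1-\sqrt\varepsilon .
$$

*Case 2: $\varepsilon>\varepsilon_0$.* Take $F=\mathcal P$, $p_0=1$ and $v=\sigma(B_\delta)$, with $\delta$ chosen so that $2Nv=1-\varepsilon$. Then $\delta\le R$, and the left side of (3.1) is at least $\varepsilon\ge T^{-1/s}$. Consequently, for a constant $c_0>0$,

$$
\operatorname{eff}\ge c_0(1-\varepsilon)\ge c_0\varepsilon_0\log(1/\varepsilon)\ge1-\varepsilon^{c_0\varepsilon_0}.
$$

In both cases the bound has the form $1-n^{-c/s}$. ∎

**Remark 3.4.** Proposition 3.3 is a continuous relative of Rödl's nibble [19] and of random greedy hypergraph matching [4]. Equalizing survival probabilities by extra deletions is a standard device in that subject [3]. Growing edge sizes, with geometric applications to coverings, are treated in [2]. We give a direct proof because every prescribed shell must be placed, with estimates uniform in $s$. The leaves follow Matheron's dead leaves model and the padded partitions of [7].

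## 4. DESIGNS THAT CANNOT BE INTERLACED

Now let $m=3$. The loss allowed by Theorem 3.1 does occur, even for shells whose strength and separation are both of the best possible order for their size.

**Theorem 4.1.** *There are absolute constants $c,C,n_0,s_0$ with the following property. For all $n\ge n_0$ and $s\ge s_0$, there exist shells $\Upsilon_1,\dots,\Upsilon_n$ in $\mathbb R^3$ such that*

1. *all have the same number of axes, between $s/2$ and $s$;*
2. *each is a $c/\sqrt s$-separated design of strength at least $c\sqrt s$;*
3. $\operatorname{eff}\le1-(ns)^{-C/s}$.

The proof is in Appendices A.2 and A.3.

Let $E(n,s)$ be the infimum of the efficiency over all families of $n$ designs in $\mathbb R^3$ of strength at least 4, each $n^{-1/36}$-separated and with at most $s$ axes.

**Corollary 4.2.** *For $n\ge n_0$ and $s_0\le s\le n^{1/36}$, with suitable absolute constants,*

$$
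1-n^{-c/s}\ \le\ E(n,s)\ \le\ 1-n^{-C/s}. \tag{4.1}
$$

*In this range, as $n\to\infty$, there are three regimes.*

1. *$E(n,s)\to1$ if and only if $s=o(\log n)$.*
2. *If $s\asymp\log n$, then $E(n,s)$ stays bounded away from both 0 and 1.*
3. *If $s/\log n\to\infty$, then $E(n,s)\asymp(\log n)/s$.*

*Proof.* The lower bound is Theorem 3.1. The shells of Theorem 4.1 are admissible when $n_0$ and $s_0$ are large, since $c/\sqrt s\ge cn^{-1/72}\ge n^{-1/36}$. Also $ns\le n^2$. The three regimes follow from (4.1). ∎

**Remark 4.3.** A design of strength $t$ needs at least order $t^2$ axes. For well separated designs of this size, the corresponding threshold is $t=o(\sqrt{\log n})$. Its origin is a count of degrees of freedom. At the relevant resolution, the $n$ rotations offer $e^{O(n\log N)}$ choices, while a fixed choice gives random shells efficiency $1-\varepsilon$ with probability at most $\varepsilon^{cN}$.

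## 5. ILLUSTRATION FOR DTI

**Corollary 5.1.** *Fix a design $\Upsilon$ in $\mathbb R^3$ of strength at least 4, with $s$ axes. For any $n$ positive $b$-values, one can assign a rotated copy of $\Upsilon$ to each, so that*

1. *the Fisher information in the Rician model of [12] is exactly isotropic at every spherical tensor;*
2. *as $n\to\infty$, the smallest angle between the $ns$ axes is*
$$
(1+o(1))\Bigl(\frac{4\pi}{\sqrt3\,ns}\Bigr)^{1/2}.
$$

*No set of $ns$ axes has an asymptotically larger smallest angle.*

*Proof.* Isotropy holds for every choice of rotations by [12, Section 6.2]. The other assertions follow from Theorem 3.1 and Lemma 2.1. ∎

Designs 2 and 3 of [12] repeat the 6 axes of the icosahedron and the 10 axes of the dodecahedron on each shell. After optimal rotation of $n$ such shells, the smallest angles are asymptotic to approximately $63.0^\circ/\sqrt n$ and $48.8^\circ/\sqrt n$, respectively.

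## 6. CONCLUSION

We have found the leading asymptotics of the rotation problem (1.1) for separated shells of size $o(\log n)$. For such designs, exact isotropy of the Fisher information at spherical tensors costs asymptotically no angular resolution. For larger shells in $\mathbb R^3$, of size up to $n^{1/36}$, we have found the order of the worst-case efficiency.

These results are asymptotic. The value of $n_0$ given by the proofs is far beyond clinical protocols, and we make no claim about the greedy algorithm of [12] or about particular tabulated designs. The examples in Theorem 4.1 use independently generated shells. It remains open whether the same threshold holds when all shells are congruent, and whether the two constants in (4.1) can be matched.

## APPENDIX

### A.1. Proof of Proposition 3.3

Throughout, $n$ is large in terms of $m$. We use two concentration inequalities.

- (Freedman [11].) Suppose a martingale starts at zero, has increments bounded in absolute value by $b$, and has total conditional variance at most $V$. Its final value exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2V+2bx/3))$.
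- (McDiarmid [17].) Suppose a function of independent variables changes by at most $c_i$ when the $i$-th variable is changed. It deviates from its mean by more than $x$ with probability at most $2\exp(-2x^2/\sum c_i^2)$.

**Step 1: spread measures.** Put $\kappa=C_0T^2R=C_0T^{-7}$. Call a probability measure $\lambda$ on $r$-tuples of axes, $r\le s$, *spread* if its tuples are $1/T$-separated and

$$
\lambda\{\text{some coordinate lies in }B(z,3R)\}\le\kappa\qquad\text{for every }z .
$$

For large $C_0=C_0(m)$, the following laws are spread:

- (a) the law of $(Ou)_{u\in\Upsilon_k}$ under $H$;
- (b) for $u\in\Upsilon_k$ and $y\in\mathcal P$, the law of $(Ou')_{u'\in\Upsilon_k\setminus\{u\}}$ under $H$, conditioned on $Ou=y$.

In (a), each coordinate is uniform. In (b), each coordinate is uniform on a geodesic sphere around $y$ with radius in $[1/T,\pi/2]$. It therefore lies in a given ball of radius $3R$ with probability at most $C(RT)^{d-1}\le CRT$. This is where $m\ge3$ is used.

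**Step 2: the process.** Write $s_k=\#\Upsilon_k$, and define the deterministic numbers

$$
p_k=p_{k-1}-(1+3/T)s_kv,\qquad q_k=1-p_k/p_{k-1}.
$$

By (3.1), $p_k^s\ge1/T$ and $(1+3/T)Nv\le1$. Consequently

$$
s_kv\le q_k\le T^2/n\le\sigma(B_R)\le\kappa,\qquad s\sum_kq_k\le s\log(p_0/p_n)\le T. \tag{A.1}
$$

Let $F_0$ be the template. We define sets $F_0\supset F_1\supset\dots\supset F_n$. Probabilities in the rest of this step are conditional on the past before stage $k$, and we abbreviate $F=F_{k-1}$, $p=p_{k-1}$, $q=q_k$.

Call $y$ *heavy* if, for some $u\in\Upsilon_k$,

$$
H\bigl(Ou'\in F\text{ for all }u'\in\Upsilon_k\setminus\{u\}\ \big|\ Ou=y\bigr)>(1+1/T)\,p^{s_k-1}.
$$

Let $\mathcal A_k$ be the set of rotations taking every axis of $\Upsilon_k$ to a non-heavy point of $F$. Stage $k$ *succeeds* if $H(\mathcal A_k)\ge(1-1/T)p^{s_k}$. In that case, draw $O_k$ from $H$ conditioned on $\mathcal A_k$, and set

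$$
K=\bigcup_{u\in\Upsilon_k}B(O_ku,\delta).
$$

If the stage fails, set $K=\emptyset$ and continue.

On success, the density of each $O_ku$ with respect to $\sigma$ is at most

$$
\frac{(1+1/T)p^{s_k-1}}{(1-1/T)p^{s_k}}\mathbf 1_F\le\frac{1+3/T}{p}\mathbf 1_F .
$$

By property 3 of the template, $\pi(x):=\mathbb P(x\in K)\le q$ for all $x\in F$. This also holds on failure.

We now make the deletion probability exactly $q$. Independently of $O_k$ and of each other, draw $Y$ from $\sigma$ and $U$ uniformly from $[0,1]$. Set

$$
K'=\Bigl\{x\in F\cap B(Y,R):\ U<\frac{q-\pi(x)}{(1-\pi(x))\,\sigma(B_R)}\Bigr\},\qquad F_k=F\setminus(K\cup K').
$$

The fraction lies in $[0,1]$ by (A.1). Thus $\mathbb P(x\in K')=(q-\pi(x))/(1-\pi(x))\le q$, and

$$
\mathbb P(x\notin F_k)=q\qquad\text{for every }x\in F. \tag{A.2}
$$

Next let $x,x'\in F$ be at distance at least $1/T$. They cannot both lie in $K'$, or in the same ball of $K$. On success, the law of $O_k$ has density at most $2T$ with respect to $H$. Property 3 and the spread laws (b) then give

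$$
\mathbb P(x,x'\in K)\le2T\,s_kv\,\kappa\le2T\kappa q .
$$

The probability that one point lies in $K$ and the other in $K'$ is at most $2q^2$. Hence

$$
\mathbb P(x\notin F_k,\ x'\notin F_k)\le4T\kappa q. \tag{A.3}
$$

**Step 3: concentration.** Fix a spread measure $\lambda$ on $r$-tuples, and put

$$
W_k=\lambda(F_k^r),\qquad Z_k=p_k^{-r}W_k .
$$

We claim that, for each $k$,

$$
\mathbb P\bigl(|Z_k-1|>1/(2T)\bigr)\le4e^{-cT}. \tag{A.4}
$$

The coordinates of a tuple are more than $6R$ apart, so their memberships in $F_0$ are independent. Thus $\mathbb EZ_0=1$. Changing $\xi_i$ changes $Z_0$ by at most

$$
c_i=T\lambda\{\text{some coordinate lies in }B(z_i,3R)\}.
$$

Here $c_i\le T\kappa$. The balls $B(z_i,3R)$ have bounded overlap, so $\sum c_i\le CTs\le CT^2$. Therefore $\sum c_i^2\le CT^{-4}$, and McDiarmid's inequality gives $|Z_0-1|\le1/(4T)$ outside an event of probability $2e^{-cT}$.

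Now consider a $1/T$-separated $r$-tuple in $F_{k-1}$. By (A.2), (A.3) and the Bonferroni inequalities, its conditional probability of surviving stage $k$ lies in

$$
[\,1-rq_k,\ 1-rq_k+2r^2T\kappa q_k\,].
$$

The number $(1-q_k)^r$ lies in the same interval. Since $p_k=(1-q_k)p_{k-1}$ and $p_k^{-r}\le T$, we obtain from (A.1)

$$
\sum_k\bigl|\mathbb E(Z_k\mid\text{past})-Z_{k-1}\bigr|\le2s^2T^2\kappa\sum_kq_k\le2T^4\kappa\le\frac1{8T}.
$$

The set removed at stage $k$ is covered by $s+1$ balls of radius $3R$. Hence $0\le W_{k-1}-W_k\le2T\kappa$. By (A.2), this difference has conditional mean at most $sq_k$. The martingale differences $Z_k-\mathbb E(Z_k\mid\text{past})$ are therefore bounded by $2T^2\kappa=CT^{-5}$, and their conditional variances sum to at most

$$
T^2\cdot2T\kappa\cdot s\sum_kq_k\le2T^4\kappa=CT^{-3}.
$$

Freedman's inequality with $x=1/(8T)$ completes the proof of (A.4).

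**Step 4: all stages succeed.** Apply (A.4) at time $k-1$ to the laws (b). Each fixed $y$ is heavy at stage $k$ with probability at most $4Te^{-cT}$. By Fubini's theorem and Markov's inequality, the heavy set has measure at most $1/(2T^3)$, outside an event of probability $8T^4e^{-cT}$.

Apply (A.4) also to the law (a). Outside an event of total probability $12T^4e^{-cT}$, we get

$$
H(\mathcal A_k)\ge\Bigl(1-\frac1{2T}\Bigr)p_{k-1}^{s_k}-\frac{s_k}{2T^3}\ge\Bigl(1-\frac1T\Bigr)p_{k-1}^{s_k}.
$$

Since $n=T^{18d}$, all $n$ stages succeed with positive probability. On that event, each $O_l\Upsilon_l$ lies in $F_{l-1}$, which avoids the open $\delta$-balls around all earlier axes. Thus $\Delta\ge\delta$. ∎

### A.2. Completion to a design

From now on $m=3$. Parametrize $\mathcal P$ by three faces of the cube, using the chart $(a,b)\mapsto[1:a:b]$ on $[-1,1]^2$ and its cyclic permutations. In each chart, $\sigma$ has a smooth positive density.

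Cut each face into $j$ parallel strips of equal measure, and each strip into $j$ rectangles of equal measure. This gives Alexander's partition [1], which we denote by $\mathcal R_j$. It has $3j^2$ cells of equal measure, with sides between $c/j$ and $C/j$.

We use the Marcinkiewicz–Zygmund inequality of [18], as stated in [6, Theorem C] and applied to the lift of $\mathcal R_j$ to the sphere. There are absolute constants $t_0,C_1$ such that, for $t\ge t_0$, $j\ge C_1t$ and every even polynomial $Q$ of degree at most $t$,

$$
\frac1{3j^2}\sum_{I\in\mathcal R_j}\max_I|Q|\le2\int|Q|\,d\sigma. \tag{A.5}
$$

The next lemma adapts the degree argument of [6]. Related extension theorems for designs are in [13, 20, 21]. We prove the antipodal, separated version that we need.

**Lemma A.1.** *There are absolute constants $c,j_0$ and an integer $L$ such that, for $j\ge j_0$, every $1/(2j)$-separated set $Y\subset\mathcal P$ is contained in a $c/j$-separated design of strength at least $cj$ with exactly $3L^2j^2$ axes.*

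*Proof.* Put $t=\lfloor j/C_1\rfloor$, $J=Lj$ and $S=3J^2$. Until $L$ is fixed below, all constants are independent of $L$. Let $V$ be the space of even polynomials on the sphere with degree at most $t$ and mean zero.

Assign each $y\in Y$ to a cell of $\mathcal R_J$ containing it, and call these cells *frozen*. For large $L$, different points receive different cells. Let $z_i$ be the midpoint of cell $i$. For $P\in V$, let $g_i$ be the gradient of $P$ at $z_i$, and let $\omega_i$ be the maximum norm of its Hessian on the cell, both computed in the chart.

Suppose that $\int|\nabla P|\,d\sigma=1$. Let $\partial_1,\partial_2,\partial_3$ be the generators of rotations about the coordinate axes. They preserve degree and parity, and $|\nabla P|^2=\sum_a(\partial_aP)^2$. Bernstein's $L^1$ inequality on each circle of rotation gives $\int|\partial_aQ|\,d\sigma\le t\int|Q|\,d\sigma$ for $Q$ of degree at most $t$.

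The generators span every tangent plane, so the Hessian in a chart is bounded by $C(\sum_a|\partial_aP|+\sum_{a,b}|\partial_a\partial_bP|)$. Applying (A.5) to $\mathcal R_J$ gives

$$
\frac1S\sum_i|g_i|\le C,\qquad \frac1S\sum_i\omega_i\le Cj. \tag{A.6}
$$

Moreover, $1=\int|\nabla P|\,d\sigma\le CS^{-1}\sum_i(|g_i|+\omega_i/J)$. For large $L$, it follows that

$$
\frac1S\sum_i|g_i|\ge c_1>0. \tag{A.7}
$$

Each cell of the coarser partition $\mathcal R_j$ contains a bounded number of points of $Y$. Applying (A.5) to that partition gives $\sum_{y\in Y}|\nabla P(y)|\le Cj^2$. Hence

$$
\frac1S\sum_{i\text{ frozen}}|g_i|\le\frac CS\Bigl(j^2+\frac1J\sum_i\omega_i\Bigr)\le\frac CL. \tag{A.8}
$$

In the chart, the $\sigma$-centroid of each cell is within $C/J^2$ of its midpoint. Taylor's formula, (A.6) and $\int P\,d\sigma=0$ therefore give

$$
\Bigl|\frac1S\sum_iP(z_i)\Bigr|\le\frac{Cj}{J^2}=\frac C{LJ}. \tag{A.9}
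$$

For every $P\in V$, define $x_i(P)$ to be the prescribed point of $Y$ if cell $i$ is frozen. Otherwise put

$$
x_i(P)=z_i+\frac{c_2}{J}\,\frac{g_i}{\max(|g_i|,c_1/2)},
$$

where $c_2/J$ is at most a quarter of the shortest side of any cell. These points depend continuously on $P$. In a cell that is not frozen, $g_i\cdot(x_i(P)-z_i)\ge(c_2/J)(|g_i|-c_1/2)$. In a frozen cell, this product is at least $-C|g_i|/J$.

When $\int|\nabla P|\,d\sigma=1$, Taylor's formula and (A.6)–(A.9) now yield

$$
\frac1S\sum_iP(x_i(P))\ge\frac1J\Bigl(\frac{c_1c_2}2-\frac CL\Bigr).
$$

Fix $L$ so that the right side is positive.

Define a continuous map $\Phi:V\to V$ by $\langle\Phi(P),Q\rangle=\sum_iQ(x_i(P))$ for all $Q\in V$. We have shown that $\langle\Phi(P),P\rangle>0$ on the unit sphere of the norm $\int|\nabla P|\,d\sigma$. By Brouwer's degree theorem [6, Theorem B], $\Phi$ has a zero. The corresponding axes form a design of strength $t$, because odd polynomials average to zero over the vectors $\pm x_i$.

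Finally, the frozen points are $1/(2j)$-separated, and each other point is at distance at least $c/J$ from the boundary of its own cell. This gives the required separation. ∎

For each $j$ and each size of $Y$, the conditions in the lemma are semialgebraic. We may therefore choose the completion as a Borel function of $Y$.

### A.3. Proof of Theorem 4.1

The constant $L$ is now fixed. Let $j$ be the largest integer with $S:=3L^2j^2\le s$. For large $s_0$, we have $j\ge j_0$ and $S\ge s/2$. Put $M=3j^2=S/L^2$ and $N=nS$.

**Random shells.** Choose independent points $y_1,\dots,y_M$, one uniformly from each cell of $\mathcal R_j$. Their laws sum to $M\sigma$. As in Matérn's hard-core thinning [16], *keep* a point if no other lies at distance less than $1/(2j)$. Let $Y$ be the set of kept points, and let $\Upsilon$ be its completion from Lemma A.1. Every realization of $\Upsilon$ satisfies assertions 1 and 2 of the theorem.

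Since $\sigma(B_r)\le r^2/2$, the conditional probability given $y_i$ that $y_i$ is discarded is at most $M/(8j^2)=3/8$. Markov's inequality gives

$$
\mathbb P(\#Y\ge M/4)\ge1/2. \tag{A.10}
$$

Also, for every Borel set $A$,

$$
\mathbb P(Y\cap A=\emptyset)\le e^{-cM\sigma(A)}. \tag{A.11}
$$

To see this, note that the events $\{y_i\in A,\ y_i\text{ is kept}\}$ have probabilities summing to at least $\frac58M\sigma(A)$. Each depends only on the points in cells within distance $1/(2j)$ of cell $i$. The events can thus be divided into a bounded number of classes, each consisting of mutually independent events. In one class the probabilities sum to at least $cM\sigma(A)$, which proves (A.11).

Let $(Y_k,\Upsilon_k)$, $1\le k\le n$, be independent copies of $(Y,\Upsilon)$, generated by points $y_{k,i}$. Let $\mathcal G$ be the event that $\#Y_k\ge M/4$ for all $k$. By (A.10), $\mathbb P(\mathcal G)\ge2^{-n}$.

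**Lemma A.2.** *Let $n\ge n_0$, $N^{-1/3}\le\varepsilon<1$ and $N\delta^2=(1-\varepsilon)4\pi/\sqrt3$. Fix rotations $O_1,\dots,O_n$. Let $\mathcal E$ be the event that $\mathcal G$ holds and the shells $O_k\Upsilon_k$ are at mutual distances at least $\delta$. Then $\mathbb P(\mathcal E)\le\varepsilon^{c_3N}$, for an absolute constant $c_3>0$.*

*Proof.* We have $\delta\le C/(j\sqrt n)$. For large $n_0$, the separation within each shell therefore exceeds $2\delta$. On $\mathcal E$, the whole rotated union is $\delta$-separated. Let $\varepsilon_1>0$ be a small absolute constant, to be fixed in the second case.

*Case 1: $\varepsilon\ge\varepsilon_1$.* Reveal the shells in order. If the first $k-1$ meet the requirements of $\mathcal E$, the balls of radius $\delta/2$ around their rotated kept points are disjoint. Their total measure is at least

$$
c(k-1)M\delta^2\ge c(1-\varepsilon)(k-1)/n .
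$$

The set $O_kY_k$ must avoid these balls. Multiplying the conditional bounds (A.11) gives

$$
\mathbb P(\mathcal E)\le e^{-c(1-\varepsilon)N}\le\varepsilon^{c\varepsilon_1N}.
$$

*Case 2: $\varepsilon<\varepsilon_1$.* Here $\delta^{2/3}\le CN^{-1/3}\le C\varepsilon$, so on $\mathcal E$ inequality (2.1) gives $\eta f\le C\varepsilon$. Choose $\eta=C_2\varepsilon$ with $C_2$ large enough that $f\le1/(8L^2)$. We have $\eta\le1/4$ if $\varepsilon_1$ is small.

On $\mathcal E$, at most $nM/8$ axes are isolated in the sense of Lemma 2.1, whereas at least $nM/4$ axes are kept points. Hence at least $nM/8$ kept points have a neighbour at distance in $[\delta,(1+\eta)\delta)$, necessarily in another shell. Either at least $nM/16$ of them have such a neighbour in an earlier shell, or at least $nM/16$ have one in a later shell.

Consider the first alternative. Let $A_k$ be the union of the annuli with radii $\delta$ and $(1+\eta)\delta$ around the axes of $O_l\Upsilon_l$, $l<k$. Then $\sigma(A_k)\le CN\eta\delta^2\le C\varepsilon$. Put $X_k=\#\{i:O_ky_{k,i}\in A_k\}$. The points $y_{k,i}$ are independent of each other and of the earlier shells, so

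$$
\mathbb E\bigl(\varepsilon^{-X_k}\mid\text{earlier shells}\bigr)\le\exp\bigl(M\sigma(A_k)/\varepsilon\bigr)\le e^{CM}.
$$

Markov's inequality gives

$$
\mathbb P\Bigl(\sum_kX_k\ge nM/16\Bigr)\le\varepsilon^{nM/16}e^{CnM}.
$$

The second alternative has the same bound, by revealing the shells in reverse order. For small $\varepsilon_1$, the sum of the two bounds is at most $\varepsilon^{nM/32}=\varepsilon^{N/(32L^2)}$. ∎

**All rotations at once.** Put $A_0=\max(1,5/c_3)$ and $\varepsilon=N^{-A_0/S}$. Increase $s_0$ so that $S\ge3A_0$, and hence $\varepsilon\ge N^{-1/3}$. Define $\delta$ as in Lemma A.2. Since $1-\varepsilon\ge1-e^{-1/S}\ge1/(2N)$, we have $\delta\ge c/N$.

Choose a finite set $\mathcal N\subset SO(3)$ such that every rotation agrees with some member of $\mathcal N$ to within $\varepsilon\delta/6$ on all axes. We can take

$$
\#\mathcal N\le C(\varepsilon\delta)^{-3}\le CN^4 .
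$$

By Lemma A.2, the probability that $\mathcal G$ holds and some tuple in $\mathcal N^n$ puts the shells at mutual distances at least $\delta$ is at most

$$
(CN^4)^n\,\varepsilon^{c_3N}\le(C/N)^n<2^{-n}\le\mathbb P(\mathcal G).
$$

So there is a realization of the shells for which no tuple in $\mathcal N^n$ achieves distance $\delta$. Approximating arbitrary rotations by members of $\mathcal N$ shows that $\Delta\le(1+\varepsilon/3)\delta$ for this realization. Therefore

$$
\operatorname{eff}\le(1-\varepsilon)(1+\varepsilon/3)^2\le1-\varepsilon^2\le1-(ns)^{-4A_0/s}.\qquad∎
$$
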